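# Multifacility location with mutual communication when the edge lengths are unknown

Claude

*Autonomous unpublished manuscript*

ABSTRACT

On a tree, the p-median problem with mutual communication has a solution that is optimal for all edge lengths at once. We determine the networks on which this remains true, in expectation, up to a constant factor.

For a connected graph $G$, let $\rho(G)$ be the least factor such that, for all traffic weights, some random placement of the new facilities has expected cost within this factor of the optimum for every choice of edge lengths. Let $r$ be the largest integer such that $G$ has $K_{2,r}$ or a crossed ladder of length $r$ as a minor. We prove that $\rho(G)$ lies between constant multiples of $\sqrt{\log(r+2)}$ and $\log(r+2)$. The same method shows that all cuts in a family of dual VC dimension $\kappa$ can be minimized simultaneously, in expectation, within a factor $O(\kappa)$.

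For all lengths at once the result is an existence theorem. Given a finite list of length functions and an upper bound on $r$, a suitable distribution is found in expected polynomial time.

KEY WORDS & PHRASES: *p-median problem (with mutual communication), 0-extension, excluded minors, VC dimension, vertex sparsifiers.*

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph with $V=\{v_1,\dots,v_n\}$, whose vertices are existing facilities. Nonnegative edge lengths $\ell$ define a shortest path distance $d_\ell$. A *placement* of $p$ new facilities is a point $x\in V^p$. Given nonnegative weights $\alpha_{ij}$ and $\beta_{jk}=\beta_{kj}$, its cost is

$$F_\ell(x)=\sum_{i=1}^n\sum_{j=1}^p\alpha_{ij}\,d_\ell(v_i,x_j)+\frac12\sum_{j=1}^p\sum_{k=1}^p\beta_{jk}\,d_\ell(x_j,x_k).$$

We write $\mathrm{OPT}(\ell)$ for the minimum cost.

KOLEN [19] proved that on a tree $\mathrm{OPT}(\ell)$ is a sum of minimum cut values, one for each edge, multiplied by the edge lengths. He concluded that an optimal placement can be chosen without knowing $\ell$. This is a useful property when the lengths are travel times or tariffs which change after the facilities have been built. We ask how much of it survives on other networks.

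Define $\rho(G)$ as the least number such that, for every $p$ and all weights, there is a random placement $x$ with

$$\mathbf E\,F_\ell(x)\le\rho(G)\,\mathrm{OPT}(\ell)\qquad\text{for all }\ell .$$

The distribution of $x$ may depend on $G$ and the weights, but not on $\ell$. Kolen's theorem gives $\rho(G)=1$ for trees.

The *crossed ladder* $L_r$ has vertices $a_0,b_0,\dots,a_r,b_r$, and for $i=1,\dots,r$ it has all four edges between $\{a_{i-1},b_{i-1}\}$ and $\{a_i,b_i\}$. Let $r(G)$ be the largest $r$ such that $K_{2,r}$ or $L_r$ is a minor of $G$, or $0$ if there is none. Our main result is that every connected graph satisfies

$$c\sqrt{\log(r(G)+2)}\;\le\;\rho(G)\;\le\;C\log(r(G)+2).$$

Here and below, $c,C,C_1,C_2,\dots$ are absolute positive constants and logarithms have base 2. Thus, whatever the size of the network, two kinds of minors are the only obstacles to locating well without knowing the lengths.

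The tree problem was also solved by PICARD & RATLIFF [24], and for $p=1$ by GOLDMAN [13]. CHEPOI [8] extended the cut method to median spaces. For known lengths, the general problem is the minimum 0-extension problem of KARZANOV [16], whose polynomially solvable cases were classified by HIRAI [15]. It can be approximated within $O(\log n/\log\log n)$ [4,11], and within a constant factor if $G$ is planar [1,20]. CHEN & ZHU [7] recently showed that the earthmover relaxation can have a gap of order $(\log n)^{1-\varepsilon}$.

The closest work on unknown lengths concerns vertex sparsifiers; see MOITRA [23], LEIGHTON & MOITRA [21], CHARIKAR, LEIGHTON, LI & MOITRA [5], and ENGLERT et al. [10]. It yields a random placement which is within $O(\log n/\log\log n)$ of optimal for all metrics on $V$. It gives better bounds when the graph of positive *weights* is restricted. We know of no earlier bound for arbitrary weights and lengths that is independent of $n$, beyond the case of trees. Our bounds replace the number of existing facilities by a structural parameter. We do not recover the factor $\log\log n$, so for complete graphs the earlier bound remains slightly better.

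In Section 2 we develop a rounding method and use it to extend Kolen's simultaneous minimization of cuts to families of bounded dual VC dimension. In Section 3 we prove the main result. Section 4 contains the algorithm.

## 2. MINIMIZING A FAMILY OF CUTS

Consider first a single set $S\subseteq V$. Let $\delta_S(u,v)$ be $1$ if $S$ contains exactly one of $u,v$, and $0$ otherwise. Let $F_S(x)$ be the cost of $x$ for the distance $\delta_S$. If $X=\{j:x_j\in S\}$, then $F_S(x)$ equals

$$W_S(X)=\sum_{j\in X}\sum_{v_i\notin S}\alpha_{ij}+\sum_{j\notin X}\sum_{v_i\in S}\alpha_{ij}+\sum_{j\in X}\sum_{k\notin X}\beta_{jk}.$$

Put $w_S=\min_X W_S(X)$. Kolen's theorem says that, for the sets $S$ cut off by the edges of a tree, a single placement attains all the minima $w_S$.

Any $M$ subsets of $V$ cut $V$ into *classes*: two vertices are in the same class if they belong to the same subsets. The subsets are *independent* if there are $2^M$ classes. The largest number of independent members of a family is its *dual VC dimension*. For the edge cuts of a tree it is $1$.

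THEOREM 1. *Let $\kappa\ge1$, and let $\mathcal F$ be a family of subsets of $V$ of which no $\kappa+1$ are independent. For all weights there is a random placement $x$ with*

$$\mathbf E\,F_S(x)\le C\kappa\,w_S\qquad\text{for all }S\in\mathcal F.$$

The proof rests on two lemmas, stated in a form that will also serve for networks. Let $Y\supseteq V$ be a finite set with a semimetric $D$. Eventually $Y$ will consist of the existing and the new facilities.

A *probe* consists of a partition of $Y$, some of whose parts are declared *active*, together with a *test set* $S(u)\subseteq V$ containing $u$ for each vertex $u$ in an active part. Such a vertex is also called active. Fix $o\in V$ and put

$$g(u,v)=\tfrac12\big(D(u,v)+D(u,o)-D(v,o)\big),$$

so that $g(u,v)+g(v,u)=D(u,v)$. A *$\kappa$-system at $o$* is a set of probes with a finite measure $m$ such that, for all $u,v\in V$ and $y,y'\in Y$:

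(a) $m(u\text{ is active})=D(u,o)$;

(b) $m(y,y'\text{ are in different parts})\le10^5D(y,y')$;

(c) $m(u\text{ is active and }v\notin S(u))\ge g(u,v)-D(u,o)/100$;

(d) no $\kappa+1$ test sets are independent, and the test sets used in any $h$ active parts, of the same or different probes, cut $V$ into at most $2^{\kappa+h}$ classes.

We write $|y|=\min_{v\in V}D(y,v)$.

LEMMA 1. *Suppose there is a $\kappa$-system at every vertex. For each $a>0$, the set $Y_a=\{y:|y|\le a\}$ has a random partition into parts of diameter at most $C_2\kappa a$ which separates any $y,y'$ with probability at most $2D(y,y')/a$.*

The idea is that a vertex is located by about $\kappa$ random probes in which it is active, however many other probes there are. Sampling of this kind is familiar from min-wise hashing [3].

PROOF. We first show how to halve the diameter. Let $\Delta\ge4C_2\kappa a$, where $C_2\geq1$ is fixed below, and let $Z\subseteq Y_a$ be nonempty with diameter at most $\Delta/2$. Let $U$ be the set of vertices within distance $a$ of $Z$. Then $Z\cup U$ has diameter at most $\Delta$. Take a $\kappa$-system at some $o\in U$, and discard the probes in which no vertex of $U$ is active.

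One *round* begins by drawing a Poisson sample $\Pi$ of probes with intensity $(C_1\kappa/\Delta)\,m$. For $u\in U$, let $\Pi_u$ consist of the sampled probes in which $u$ is active. Call $u$ *good* if $|\Pi_u|\le8C_1\kappa$ and, for every $v\in V$ with $g(u,v)>\Delta/50$, some probe in $\Pi_u$ has $v\notin S(u)$.

We claim that, for $C_1$ large enough, each $u\in U$ is good with probability at least $1/2$. By (a) and Markov's inequality, the first condition fails with probability at most $1/8$.

For the second, let $R_v$ be the set of probes in which $u$ is active and $v\notin S(u)$. By (d), the sets $R_v$ have VC dimension at most $\kappa$. If $g(u,v)>\Delta/50$, then (c) gives $m(R_v)>\Delta/100$. If such a $v$ exists, $|\Pi_u|$ is therefore Poisson with mean at least $C_1\kappa/100$. Given $|\Pi_u|$, the members of $\Pi_u$ are independent draws, and each lies in $R_v$ with probability more than $1/100$.

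The $\varepsilon$-net theorem [14,2] states that, for a set system of VC dimension at most $\kappa$, a sufficiently large constant times $\kappa$ independent draws meet every set of probability more than $1/100$, except with probability $1/8$. For large $C_1$ we have that many draws with probability at least $7/8$. The claim follows.

The partitions of the sampled probes together divide $Z\cup U$ into *cells*. All vertices $u\in U$ in a cell have the same $\Pi_u$. Consider a cell containing a good vertex. It lies in at most $8C_1\kappa$ active parts of sampled probes. By (d), the test sets of these parts cut $V$ into at most $N=2^{(1+8C_1)\kappa}$ classes.

Let $u,v$ be good vertices in this cell and in the same class. Then $v\in S(u)$ for every probe in $\Pi_u$, so $g(u,v)\le\Delta/50$. Likewise $g(v,u)\le\Delta/50$. Hence $D(u,v)\le\Delta/25$. From each class containing a good vertex of the cell, choose one such vertex as a *center*.

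We now apply the procedure of CĂLINESCU, KARLOFF & RABANI [4] within each cell. Choose $R$ uniformly in $[\Delta/16,\Delta/8]$ and order the centers at random. Each center in turn forms a *cluster* from the remaining points of the cell within distance $R$ of it. Clusters have diameter at most $\Delta/4$, and they cover all good vertices.

Say that the round *splits* $y,y'$ if some cluster contains exactly one of them. By (b), they lie in different cells with probability at most $10^5C_1\kappa D(y,y')/\Delta$. Suppose they lie in the same cell, and list its centers by increasing distance from $\{y,y'\}$. The $j$-th center can be the first to reach the pair, and split it, only if it precedes the $j-1$ nearer centers and $R$ lies in an interval of length at most $D(y,y')$. Summing over $j$ gives probability at most $16(1+\ln N)D(y,y')/\Delta$. Thus we can fix $C_2$ so that

$$\Pr(\text{the round splits }y,y')\le C_2\kappa D(y,y')/\Delta .$$

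Each $y\in Z$ is within distance $a$ of some $u\in U$. So a round covers $y$ with probability at least $\frac12-C_2\kappa a/\Delta\ge\frac14$. Perform independent rounds, and assign each point of $Z$ to the first cluster that covers it. Two points end in different parts only if the first round covering either of them splits them. This has probability at most $4C_2\kappa D(y,y')/\Delta$.

Finally, start with $Z=Y_a$ and apply this construction recursively to all parts, with $\Delta=2^j\cdot4C_2\kappa a$ and $j$ decreasing from a sufficiently large value to $0$. The final diameters are at most $C_2\kappa a$. The separation probabilities add up to at most $\sum_{j\ge0}2^{-j}D(y,y')/a$. Q.E.D.

We shall twice use the following fact. Let $\tau$ be uniform in $[1,2)$, and let $b/2<b'\le b$. Then

$$\Pr\big(\tau2^j\in[b',b]\text{ for some integer }j\big)\le8(b-b')/b. \tag{2.1}$$

Indeed, only the two values of $j$ with $b/4<2^j\le b$ can contribute. The next lemma is the usual passage from partitions to retractions; compare [4,20].

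LEMMA 2. *Under the hypothesis of Lemma 1, there is a random map $\varphi:Y\to V$ which fixes $V$ and satisfies $\mathbf E\,D(\varphi(y),\varphi(y'))\le C_3\kappa D(y,y')$ for all $y,y'\in Y$.*

PROOF. If $|y|=0$, map $y$ to a vertex at distance $0$, namely to itself if $y\in V$. Otherwise let the *level* of $y$ be the integer $j$ with $\tau2^{j-1}<|y|\le\tau2^j$. For each $j$, take the partition of Lemma 1 with $a=2^{j+1}$, independently of $\tau$. For each part, choose one of its points and a vertex nearest to that point. Map the points of level $j$ in the part to this vertex. Then

$$D(y,\varphi(y))\le K|y|,\qquad K=4(C_2\kappa+1).$$

Let $b=|y|\ge|y'|$ and $\delta=D(y,y')$. We always have $D(\varphi(y),\varphi(y'))\le\delta+2Kb$, which suffices if $b\le2\delta$. Suppose $b>2\delta$. By (2.1), the levels differ with probability at most $8\delta/b$. If both levels equal $j$, the parts differ with probability at most $2\delta/2^{j+1}\le2\delta/b$. So the expected distance is at most $(10\delta/b)(\delta+2Kb)\le(5+20K)\delta$. Q.E.D.

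PROOF OF THEOREM 1. By the minimax theorem it suffices to find, for any numbers $\lambda_S\ge0$, a placement with $\sum\lambda_SF_S(x)\le C_3\kappa\sum\lambda_Sw_S$.

Let $Y$ be the disjoint union of $V$ and $\{1,\dots,p\}$. For $S\in\mathcal F$ put $\hat S=S\cup X_S$, where $X_S$ minimizes $W_S$, and let $D=\sum\lambda_S\delta_{\hat S}$.

Fix $o\in V$. Replacing $S$ and $\hat S$ by their complements where necessary, we may assume that $o\notin S$. This changes neither $D$ nor independence. Give measure $\lambda_S$ to the probe with parts $\hat S$ and $Y\setminus\hat S$, in which $\hat S$ is active and has the single test set $S$. Conditions (a), (b) and (d) are immediate. Condition (c) holds because

$$g(u,v)=\sum_{S:\,u\in S,\ v\notin S}\lambda_S .$$

Put $x_j=\varphi(j)$, with $\varphi$ from Lemma 2. Multiplying the inequalities of that lemma by the weights and adding them gives $\mathbf E\sum\lambda_SF_S(x)\le C_3\kappa\sum\lambda_Sw_S$. Q.E.D.

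COROLLARY 1. *Let the existing facilities be points in the plane. For all weights there is a random placement of the new facilities at these points whose expected cost, for every norm, is at most an absolute constant times the minimum over all placements in the plane.*

PROOF. Three lines form at most seven regions, so Theorem 1 applies with $\kappa=2$ to the sets $H\cap V$, where $H$ is a half-plane. Every norm on the plane has the form $\int|\langle z,\theta\rangle|\,d\nu(\theta)$ with $\nu\ge0$. Its distance function is therefore $\int\delta_H\,d\eta(H)$ for some measure $\eta$ on half-planes. Every placement in the plane costs at least $\int w_{H\cap V}\,d\eta(H)$, and it remains to integrate the inequality of Theorem 1. Q.E.D.

## 3. CHARACTERIZING THE COST OF UNKNOWN LENGTHS

We now return to networks.

THEOREM 2. *Every connected graph $G$ satisfies*

$$c\sqrt{\log(r(G)+2)}\le\rho(G)\le C\log(r(G)+2).$$

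A *bond* is a partition of $V$ into two nonempty sets, each of which induces a connected subgraph. We identify it with either of its sides. Network distances need not be sums of cut distances, so Theorem 1 does not apply directly. Instead we construct $\kappa$-systems whose test sets are bonds.

This takes three lemmas. In all of them, $r\ge3$ is an integer with $r>r(G)$. The first supplies condition (d). DING [9] has described graphs without a large $K_{2,r}$ minor in terms of fans and strips. Such pieces appear below, but we need polynomial bounds and argue directly.

LEMMA 3. *Any $M\ge1$ bonds of $G$ cut $V$ into at most $(rM)^{C_4}$ classes.*

PROOF. Each bond splits exactly one block of $G$, and induces a bond of that block. Every class meets a split block, as one sees by walking from a vertex until such a block is first reached. So, at the cost of a factor $M$, we may pass to one block and assume that $G$ is 2-connected. Choose a *representative* from each of the $N$ classes.

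*Step 1: a bond that alternates often.* By [22], $G$ has an acyclic orientation with a single source and a single sink. In its reachability order there is no antichain of size $r$. Otherwise the vertices strictly below some member of the antichain, and those strictly above some member, would be two disjoint connected sets adjacent to all members. This would give a $K_{2,r}$ minor.

By Dilworth's theorem, some path contains at least $N/r$ representatives. Consecutive ones are separated by one of the $M$ bonds. So for some bond $(A,B)$ the path has at least

$$N_1=(N/r-1)/(2M)$$

maximal subpaths in $A$ that contain a representative.

Call the edges between $A$ and $B$ *cross edges*, and their ends *ports*. A *pocket* is a component of $G$ minus the ports. On each of the subpaths, choose a representative and *mark* the port nearest to it along the subpath. The marked ports are distinct. The representative of a marked port is either the port itself or lies in a pocket adjacent to it.

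*Step 2: strands.* Let $H_A$ be the graph on the ports in $A$ in which two ports are joined if they are adjacent in $G$ or adjacent to a common pocket. This graph is connected. It has no subtree with $r$ leaves. Otherwise the inner vertices of the subtree, with their adjacent pockets, would form a connected set adjacent to all leaves, as is $B$, giving $K_{2,r}$.

Hence $H_A$ has maximum degree less than $r$, and fewer than $r$ vertices of degree at most 1. It also has fewer than $r^3$ vertices of degree at least 3. Otherwise $r$ of them would be at mutual distance at least 3, and a spanning tree containing their disjoint stars would have more than $r$ leaves.

Delete the vertices of degree other than 2, or one vertex if $H_A$ is a cycle. The remaining components are induced paths of $H_A$. These paths and the deleted single vertices are the *strands* of $A$. There are at most $r^5$ of them. Define the strands of $B$ in the same way.

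The neighbors of a pocket form a clique in $H_A$ or $H_B$. Therefore a pocket adjacent to an inner vertex of a strand has at most one further neighbor, which is next to that vertex on the strand. Also, no pocket accounts for two edges of strands. Thus the graph formed by all strands and all cross edges is a minor of $G$.

*Step 3: a ladder.* Some strand $P$ of $A$ has at least $N_1/r^5$ marked ports. Divide $P$ greedily into minimal consecutive intervals having cross edges to two different strands of $B$, and a remainder. A given pair of strands occurs for fewer than $r$ intervals, since there is no $K_{2,r}$ minor. So there are fewer than $r^{11}$ intervals.

Drop the last vertex of each interval. We obtain an interval $P'$ of $P$ with at least $N_2=N_1/r^{16}-1$ marked ports, all of whose cross edges end on a single strand $Q$.

Choose a cross edge at each marked port of $P'$. By the Erdős–Szekeres theorem, after orienting $Q$ suitably, we can select at least $\sqrt{N_2}$ of these edges, say $a_1b_1,a_2b_2,\dots$, with

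$$a_1<a_2<\cdots\ \text{ on }P,\qquad b_1\le b_2\le\cdots\ \text{ on }Q.$$

Call them *rungs*. Two edges $ab$ and $a'b'$ between $P$ and $Q$ *cross* if $a<a'$ and $b>b'$.

Group the rungs into disjoint runs of $50M$ consecutive rungs. A run with first rung $a_kb_k$ and last rung $a_lb_l$ defines a *window*, consisting of $P[a_k,a_l]$ and $Q[b_k,b_l]$. The vertices $a_k,a_l,b_k,b_l$ are its *corners*, and its other vertices are *inner*. A window is *clean* if every cross edge at an inner vertex has both ends in the window, and no two edges with both ends in the window cross.

*Step 4: at most $r^6+8r^2$ windows are not clean.* First consider the windows with a cross edge from an inner vertex of $Q$ to a strand other than $P$. If the same strand occurred for $r$ windows, then it, $P$, and the disjoint intervals $Q[b_k,b_l)$ would give $K_{2,r}$. So there are at most $r^6$ such windows.

Each other unclean window has a crossing pair of edges between $P$ and $Q$. Either both edges lie in the window, or the pair consists of its first or last rung and an *escaping* edge with one end at an inner vertex. Fix one such pair for each of these windows.

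The first rung $ab$ of any window is crossed by the chosen escaping edges of fewer than $4r$ windows. Otherwise, $r$ of these windows lie on the same side of $ab$ and have the inner end of the escaping edge on the same strand. Suppose they lie to the left and this strand is $P$. Their intervals on $P$ are disjoint. Each is joined by a rung to the part of $Q$ up to $b$, and by its escaping edge to the part beyond $b$. This gives $K_{2,r}$. The other three cases are the same, using the intervals $Q[b_k,b_l)$ when the strand is $Q$.

Suppose there were more than $8r^2$ of these other windows. Then $r+1$ first rungs would bound $r$ consecutive groups of $8r$ of them. In each group, some window has a pair that crosses neither bounding rung, and this pair lies between the two rungs. We obtain $r$ crossing pairs that follow one another along both $P$ and $Q$, possibly sharing ends. Contracting the parts of $P$ and $Q$ between successive pairs gives an $L_r$ minor, a contradiction.

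*Step 5: no window is clean.* Suppose one is. Let $T$ be the subgraph of $G$ induced by the window and the pockets adjacent to its inner vertices. Only the corners have neighbors outside $T$.

Take every third of the marked ports $a_{k+1},\dots,a_{l-1}$, and let $u_1,\dots,u_h$ be their representatives, in order. They lie in $T$, and $h\ge16M$.

For $i<j<i'<j'$, the graph $T$ has no disjoint paths from $u_i$ to $u_{i'}$ and from $u_j$ to $u_{j'}$. To see this, replace each passage through a pocket by the corresponding strand edge, and remove initial and final portions that lie in pockets. Because we took every third port, we would obtain disjoint paths with interlacing ends on $P$, using only strand edges and cross edges of the window. But these edges can be drawn without crossings in a disc with $P[a_k,a_l]$ on its boundary.

Now take any of the $M$ bonds. Each of its sides induces at most four components in $T$, since a component without a corner must be the whole side. Label each $u_i$ by its component. The sequence of labels uses at most eight symbols, and has no alternating subsequence of length four on two symbols. Such a sequence changes symbol at most 14 times, by the bound $2s-1$ on the length of a Davenport–Schinzel sequence of order 2 on $s$ symbols.

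Each consecutive pair $u_i,u_{i+1}$ is separated by some bond. Hence $h\le14M+1$, a contradiction.

Steps 4 and 5 give $\sqrt{N_2}<50M(r^6+8r^2+1)$, so $N$ is bounded by a fixed power of $rM$. Q.E.D.

The next lemma is a two-round version of the argument of KLEIN, PLOTKIN & RAO [17].

LEMMA 4. *Let the lengths be positive, with distance $d$, and let $w>0$. There is a random partition of $V$ which separates any $u,v$ with probability at most $2d(u,v)/w$, and in which no part contains $r$ vertices at mutual distances greater than $10w$.*

PROOF. Regard the edges as line segments. To *chop* a connected piece $H$ of the network, choose a root in $H$, and let $f$ be the distance from the root measured within $H$. Choose $\theta$ uniformly in $[0,w)$, and take the components of the layers $\{\theta+jw\le f<\theta+(j+1)w\}$. A path of length $\delta$ in $H$ is broken with probability at most $\delta/w$. Chop $G$, and then chop each resulting piece. This gives the required separation probability.

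Let $H_2\subseteq H_1$ be pieces from the second and first stage. Suppose $H_2$ contains vertices $u_1,\dots,u_r$ at mutual distances greater than $10w$. For $i=1,2$, write $H_i$ as a component of $\{t_i\le f_i<t_i+w\}$, where $f_1$ is defined on $G$ and $f_2$ on $H_1$. Both $t_1$ and $t_2$ exceed $4w$, since otherwise all $u_j$ would be within $5w$ of a root. The sets

$$\{f_1<t_1\},\qquad\{z\in H_1:f_2(z)<t_2-4w\},\qquad H_2$$

are connected and disjoint.

Follow a shortest path in $H_1$ from $u_j$ to the second root. Let $M_j'$ be its portion with $t_2-4w\le f_2<t_2$. From the point of $M'_j$ with $f_2=t_2-2w$, follow a shortest path in $G$ to the first root. Let $M_j''$ be its portion with $f_1\ge t_1$. This portion lies in $H_1$ and has length less than $w$, so $t_2-3w<f_2<t_2-w$ on it.

Thus $M_j'\cup M_j''$ is connected, avoids the three displayed sets, and touches each of them. It lies within $5w$ of $u_j$, so these sets are disjoint for different $j$. Therefore a subdivision of $G$ has a $K_{3,r}$ minor. Since $K_{3,r}$ has minimum degree 3, so does $G$, which contradicts $r>r(G)$. Q.E.D.

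The *earthmover distance* $\bar d_\ell(\mu,\nu)$ between two distributions on $V$ is the least value of $\mathbf E\,d_\ell(u,v)$ over all couplings $(u,v)$ of $\mu$ and $\nu$.

LEMMA 5. *Let $\ell_1,\dots,\ell_q$ be positive length functions. For each $s$ and each $y\in Y$, let $\mu_y^s$ be a distribution on $V$, concentrated at $y$ if $y\in V$. Put*

$$D(y,y')=\sum_s\bar d_{\ell_s}(\mu^s_y,\mu^s_{y'}).$$

*Then there is a $\kappa$-system at every vertex, with $\kappa=\lceil C_5\log r\rceil$.*

PROOF. Conditions (a), (b) and (c) are additive in $s$. So we construct probes for one length function, with distance $d$, and add the resulting measures. Fix $o\in V$.

Choose $\tau$ uniformly in $[1,2)$, and divide $V\setminus\{o\}$ into the annuli $\{\tau2^j\le d(\cdot,o)<\tau2^{j+1}\}$. Subdivide annulus $j$ by an independent partition from Lemma 4, with $w=2^j/4000$. Call the result $\mathcal W$. If $d(u,o)\ge d(v,o)>0$, then

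$$\Pr(\mathcal W\text{ separates }u,v)\le32008\,d(u,v)/d(u,o). \tag{3.1}$$

This is trivial if $d(u,v)\ge d(u,o)/2$. Otherwise it follows from (2.1) and Lemma 4, because $d(u,o)<2^{j+2}$ in annulus $j$.

Each part of $\mathcal W$ in annulus $j$ is covered by fewer than $r$ balls of radius $2^j/400$, centered at vertices of the part. For each vertex $u$ of the part, choose one of these balls, $B_u$, containing $u$. It induces a connected subgraph, and

$$d(z,u)\le d(u,o)/200\qquad\text{for all }z\in B_u .$$

In particular $o\notin B_u$. Let $S(u)$ be the complement of the component of $G-B_u$ that contains $o$. Then $S(u)$ is a bond.

If $v\in S(u)$, a shortest path from $v$ to $o$ meets $B_u$. Hence $d(v,o)\ge d(v,u)+d(u,o)-d(u,o)/100$, that is, $g(u,v)\le d(u,o)/200$. For every $v$ we have $g(u,v)\le d(u,o)$. Consequently

$$g(u,v)\le d(u,o)/200+d(u,o)\Pr(v\notin S(u)). \tag{3.2}$$

For $0<t\le\max_ud(u,o)$, form a partition $\mathcal W_t$ of $V$ as follows. The vertices with $d(u,o)<t$ form one inactive part. The other vertices are divided according to $\mathcal W$ into active parts, and keep their test sets $S(u)$.

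Extend $\mathcal W_t$ to $Y$ by the rounding of KLEINBERG & TARDOS [18]. Repeatedly draw a uniformly random part $Z$ and a uniform $\theta\in[0,1]$, and put into $Z$ all unassigned $y$ with $\mu_y(Z)>\theta$. Vertices stay in their own parts. Considering the first draw that assigns $y$ or $y'$, we see that they are separated with probability at most $\sum_Z|\mu_y(Z)-\mu_{y'}(Z)|$. This is at most twice the probability that $\mathcal W_t$ separates an optimally coupled pair $(u,v)$.

Let $m$ be the measure on probes obtained from Lebesgue measure on $t$ and these random choices. Condition (a) is clear, and (c) follows from (3.2). For $d(u,o)\ge d(v,o)$, inequality (3.1) gives

$$\int\Pr(\mathcal W_t\text{ separates }u,v)\,dt\le\big(d(u,o)-d(v,o)\big)+32008\,d(u,v)\le32009\,d(u,v).$$

Averaging over the coupling and doubling gives (b).

For (d), note that all test sets are bonds of $G$, whichever $s$ they come from. By Lemma 3, the existence of $k$ independent bonds implies $2^k\le(rk)^{C_4}$. Any $h\geq1$ active parts use fewer than $rh$ test sets, which form at most $(r^2h)^{C_4}$ classes. Both requirements therefore hold for a suitable $C_5$. Q.E.D.

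Let $\mathrm{EM}(\ell)$ be the minimum cost when each new facility is given a distribution on $V$ and distances are measured by $\bar d_\ell$. This is the earthmover relaxation of [6]. It is a linear program of polynomial size, and $\mathrm{EM}(\ell)\le\mathrm{OPT}(\ell)$.

PROOF OF THEOREM 2. *Upper bound.* Put $r=\max(3,r(G)+1)$ and $\gamma=C_3\lceil C_5\log r\rceil$. Take positive length functions $\ell_1,\dots,\ell_q$ and numbers $\lambda_s>0$. Apply Lemmas 5 and 2 to the lengths $\lambda_s\ell_s$ and to optimal solutions of the $q$ relaxations. The placement $x_j=\varphi(j)$ satisfies

$$\mathbf E\sum_s\lambda_sF_{\ell_s}(x)\le\gamma\sum_s\lambda_s\mathrm{EM}(\ell_s). \tag{3.3}$$

By the minimax theorem, some distribution on $V^p$ satisfies

$$\mathbf E\,F_\ell(x)\le\gamma\,\mathrm{EM}(\ell) \tag{3.4}$$

for $\ell=\ell_1,\dots,\ell_q$. The distributions on $V^p$ form a compact set, and (3.4) is a closed condition for each $\ell$. So one distribution satisfies (3.4) for all positive $\ell$, and by continuity for all nonnegative $\ell$.

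*Lower bound.* We embed the hypercube example of CHARIKAR, LEIGHTON, LI & MOITRA [5]. Since $\rho(G)\ge1$, we may assume $r(G)\ge2$. Put $k=\lfloor\log r(G)\rfloor$. Partition $V$ into connected branch sets of a minor $K_{2,r(G)}$ or $L_{r(G)}$. The minor is 2-connected, so each branch set is a bond.

In $K_{2,r(G)}$, every division of the large side extends to a bond. In $L_{r(G)}$, every division of the vertices $a_i$ extends to a bond, by putting $b_i$ opposite to $a_i$. Hence there are bonds $S_1,\dots,S_k$ of $G$, each a union of branch sets, and vertices $v_z$ for $z\in\{0,1\}^k$, such that $v_z\in S_t$ if and only if $z_t=1$. The vertices $v_z$ lie in distinct branch sets.

Take one new facility for each $z$. Give it weight $\sqrt k$ to $v_z$ and weight 1 to each of its $k$ neighbors in the cube. All other weights are zero. For a bond $S$, giving length 1 to the edges leaving $S$ and length 0 to all others produces the distance $\delta_S$. Consider

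$$\Phi(x)=\sum_{t=1}^kF_{S_t}(x)+\sqrt k\sum_UF_U(x),$$

where $U$ ranges over all branch sets.

The placement $x_z=v_z$ shows that the optimum for $S_t$ is at most $2^{k-1}$. Placing all new facilities at one vertex outside $U$ shows that the optimum for $U$ is at most $\sqrt k$ if $U$ contains some $v_z$, and is $0$ otherwise. So some placement has $\Phi(x)\le\frac32k2^k\rho(G)$.

On the other hand, take any placement, and group the new facilities by branch set.

- A group $Z$ with $|Z|\le2^{k/2}$ has at least $|Z|(k-\log|Z|)\ge|Z|k/2$ cube edges leaving it, by the edge isoperimetric inequality. Each contributes at least $2\sqrt k$ to $\Phi$, of which we charge half to $Z$.
- A group with $|Z|>2^{k/2}$ has average Hamming distance at least $k/10$ from any fixed point of the cube, since the binary entropy of $1/10$ is less than $1/2$. Its members all lie on the same side of each $S_t$. So their traffic to the vertices $v_z$ contributes at least $|Z|k^{3/2}/10$.

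Thus $\Phi(x)\ge k^{3/2}2^k/10$, and $\rho(G)\ge\sqrt k/15$. Q.E.D.

COROLLARY 2. *The function $\rho$ is bounded on a class of connected graphs if and only if, for some $r$, no member of the class has $K_{2,r}$ or $L_r$ as a minor.*

For example, $\rho$ is bounded on all outerplanar networks, which include rings and cacti, because these have neither $K_{2,3}$ nor $L_2=K_{2,4}$ as a minor. It is unbounded on series-parallel networks, although for known lengths these admit a constant factor approximation [1].

Applied to $K_{2,2^\kappa}$ with $\kappa\ge2$, the lower bound also shows that the factor in Theorem 1 must be at least $\sqrt\kappa/15$ for some families. We have not determined the exact exponent of $\log r(G)$ in Theorem 2. For the stronger inequality (3.4), the exponent 1 cannot be lowered, as follows from [7] applied to complete graphs.

## 4. A POLYNOMIAL-TIME ALGORITHM

Suppose now that the possible lengths are given as a list $\ell_1,\dots,\ell_q$ of positive rational length functions, that the weights are rational, and that an integer $r\ge3$ with $r>r(G)$ is given. We may assume $r\le n+3$. We count arithmetic operations and draws of uniform random reals as single steps.

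THEOREM 3. *From these data one can find, in expected polynomial time, a list of placements whose average cost is at most $C\log r\cdot\mathrm{OPT}(\ell_s)$ for every $s=1,\dots,q$.*

The algorithm combines the rounding behind (3.3) with multiplicative weights [12]. If some $\mathrm{EM}(\ell_s)$ is zero, then no chain of positive weights links two different existing facilities, and a placement of cost zero for all lengths is immediate. We exclude this case, and put $\gamma=C_3\lceil C_5\log r\rceil$.

ALGORITHM.

Initialize: Solve the $q$ earthmover relaxations. Scale each $\ell_s$ so that $\mathrm{EM}(\ell_s)=1$. Set $z_s:=1$ for all $s$, and $T:=\lceil q\log(2q)\rceil$.

Iterate $T$ times:

1. Set $\pi_s:=z_s/\sum_tz_t$ and $\lambda_s:=\pi_s+1/q$.
2. Draw placements according to Lemmas 5 and 2, for the lengths $\lambda_s\ell_s$, until $\sum_s\lambda_sF_{\ell_s}(x)\le4\gamma$.
3. Append $x$ to the list.
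4. Set $e_s:=F_{\ell_s}(x)/(4\gamma q)$ and $z_s:=z_s(1+e_s)$.

PROOF OF THEOREM 3. In each iteration $0\le e_s\le1$ and $\sum_s\pi_se_s\le1/q$. So $\sum_sz_s$ grows by a factor of at most $1+1/q$, while $z_s$ grows by a factor of at least $2^{e_s}$. Hence, for each $s$, the sum of the values $e_s$ over all iterations is at most

$$\log q+T\log(1+1/q)\le3T/q.$$

The average of $F_{\ell_s}$ over the list is therefore at most $12\gamma$, and $\mathrm{OPT}(\ell_s)\ge1$.

Since $\sum\lambda_s=2$, inequality (3.3) and Markov's inequality show that each draw is accepted with probability at least $1/2$. It remains to bound the time for one draw.

At most $n+p$ levels are occupied in Lemma 2. Each needs polynomially many scales $\Delta$, because basic solutions of the relaxations have polynomial size and $1/q\le\lambda_s\le2$. Each halving step takes $O(\log(n+p))$ rounds in expectation.

The probes retained in a round have total measure at most $n\Delta$, so the expected sample size is $O(n\log r)$. They are those with $t\le\max_{u\in U}\lambda_sd_{\ell_s}(u,o)$, and can be sampled directly. Constructing a probe requires only shortest path and connectivity computations, performed on the pieces that contain vertices, and the rounding of [18]. Goodness, cells and classes are then read off from $D$ and the sample. Q.E.D.

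The guarantee does not depend on $n$, $p$ or $q$. We leave open whether the distribution of Theorem 2, which serves all lengths at once, can also be found in polynomial time.
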